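# On the Independence Assumptions that Dictate a Dirichlet Prior for Discrete DAG Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which parameter independence assumptions force the prior of a complete discrete DAG model to be Dirichlet. Earlier characterizations give particular sufficient sets. The most economical one, due to Rusakov and Geiger, concerns smooth positive densities and uses two assumptions: one node is globally independent in a network where it comes first, and globally and locally independent in a network where it comes last.

We determine every set of assumptions of these two kinds, placed at any nodes of any complete networks, that dictates a Dirichlet prior. A set does so if and only if some last node is locally independent and the arcs that touch the chosen nodes form a strongly connected graph. No density is assumed. We also show that no such graphical criterion can exist when a node may be locally independent without being globally independent. For a natural family of such assumptions, we find the exact threshold in the numbers of values of the variables.

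## 1 Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one conditional probability table for each node. To learn a network from data by Bayesian methods, one needs a prior on these tables. It is customary to take the tables of different nodes to be independent, which is called global parameter independence, and the rows of each table to be independent, which is called local parameter independence.

When these assumptions are made for several orderings of the variables, they leave little freedom. Geiger and Heckerman [6], and Heckerman, Geiger and Chickering [7], showed that a positive density with both properties at all nodes of two suitable complete networks is Dirichlet. Járai [8] studied the regularity needed for the underlying functional equation. Rusakov and Geiger [11] showed that global independence is not enough, and that assumptions about a single variable in two networks suffice. They also showed that neither of their two assumptions can be deleted.

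Later work removed the need for a density. Bobecka and Wesołowski [1, 2] treated random tables by the method of moments (see also [10]), and Sakowicz and Wesołowski [12] treated more general pairs of partitions. Massam and Wesołowski [9] allowed any *separating* family of networks, also on incomplete decomposable skeletons, with global and local independence at every node of every network. These results identify sets of assumptions that suffice. They do not decide whether an arbitrary set of assumptions about individual nodes suffices.

This paper decides that question for assumptions of the two kinds used in [11]. Theorem 7 gives a necessary and sufficient graphical condition. It holds for all priors under which no two cell probabilities are proportional. When the condition fails, there is a counterexample with a smooth positive density. The criterion identifies all minimal sets, which have every size from 2 to the number of variables. The set of Rusakov and Geiger is one of the two types of size two. Theorem 10 then drops the global independence of the locally independent node. It gives a new characterization that holds exactly when the numbers of values satisfy an explicit inequality.

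## 2 DAG Models

Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $X_i$ take values in $D_i=\{1,\dots,d_i\}$ with $d_i\ge2$. Put $D_B=\prod_{i\in B}D_i$ and $D=D_V$. We write $B-i$ for $B\setminus\{i\}$.

For a real table $k$ on $D$, let $k_B$ be its margin on $D_B$ and let $|k|$ be the sum of its entries. The table $e_x$ has a one in cell $x$ and zeros elsewhere. A joint distribution is a table $\theta$ with $|\theta|=1$, and $\theta^k=\prod_x\theta(x)^{k(x)}$. The conditional table of $X_C$ given $X_B$ is $\theta_{C|B}$. Its *rows* are the distributions $\theta_{C|B}(\cdot\,|\,x_B)$.

A complete network is determined by an ordering of $V$. We specify a node by the pair $(i,S)$, where $S$ is the set of parents of $X_i$. Whenever such a pair is under discussion, $A$ denotes $S\cup\{i\}$. The node is *first* if $S=\emptyset$ and *last* if $A=V$. Its parameters are $\theta_{i|S}$. The parameters of the remaining nodes are in one-to-one correspondence with $(\theta_S,\theta_{V\setminus A|A})$, however those nodes are ordered (compare [11, Lemma 8]).

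### 2.1 Parameter Priors for DAG Models

One prior on $\theta$ induces the priors of all complete networks. We make two standing assumptions.

**Assumption 1 (Positive parameters)** *The prior $P$ is a Borel probability measure on the open simplex $\{\theta:\theta(x)>0,\ |\theta|=1\}$.*

**Assumption 2 (Nondegeneracy)** *For $x\ne x'$, the ratio $\theta(x)/\theta(x')$ is not almost surely constant.*

Every prior with a density satisfies both, as do many discrete and singular priors.

**Definition** The node $(i,S)$ is *globally independent*, written $G(i,S)$, if $\theta_{i|S}$ is independent of $(\theta_S,\theta_{V\setminus A|A})$. It is *locally independent*, written $L(i,S)$, if the rows of $\theta_{i|S}$ are mutually independent. We write $GL(i,S)$ if both hold.

A Dirichlet prior satisfies $GL(i,S)$ for every node. A set of assumptions *dictates* a Dirichlet prior if every prior that satisfies it is Dirichlet. Our starting point is the following result [11, Theorem 9].

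**Theorem 1 (Rusakov & Geiger)** *A prior with a positive, twice differentiable density that satisfies $G(j,\emptyset)$ and $GL(j,V-j)$ for some $j$ is Dirichlet.*

Once densities are abandoned, a condition such as Assumption 2 is needed. Indeed, let $\theta(x)=\theta_{V-j}(x_{V-j})c(x_j)$ with a fixed distribution $c$. Both independence conditions of Theorem 1 then hold, whatever the law of $\theta_{V-j}$.

### 2.2 Predictive Probabilities

For a table $k\ge0$, let $P_k(d\theta)\propto\theta^kP(d\theta)$ be the posterior given counts $k$. Let $E_k$ denote its expectation, and let $p_k=E_k\theta$ be the predictive distribution. Since $p_k(x)=E\theta^{k+e_x}/E\theta^k$, the distributions $p_k$ with integer $k$ determine all moments, and hence $P$. Working with $p_k$ is a form of the moment method of [2, 9].

**Lemma 2** *If $P$ satisfies $G(i,S)$, so does $P_k$, and $p_k(x_i|x_S)$ depends on $k$ only through $k_A$. If moreover $A=V$, then $(p_k)_S$ depends on $k$ only through $k_S$.*

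**Proof:** We have $\theta^k=\theta_{i|S}^{k_A}\cdot\theta_S^{k_S}\theta_{V\setminus A|A}^{k}$. Hence the two blocks remain independent under $P_k$, and the law of $\theta_{i|S}$ depends only on $k_A$. By independence, $p_k(x_i|x_S)=E_k\theta_{i|S}(x_i|x_S)$. If $A=V$, the law of $\theta_S$ depends only on $k_S$. ■

**Definition** Let $\alpha$ be a positive table on $D$ and let $M\subseteq V$. We call $\theta$ *$\alpha$-Dirichlet given $M$* if $\theta_M$ and the rows of $\theta_{V\setminus M|M}$ are mutually independent, and the row indexed by $y\in D_M$ has law $\mathrm{Dir}(\alpha(y,\cdot))$.

The law of $\theta_M$ is unrestricted in this definition. For $M=\emptyset$ it says that $\theta\sim\mathrm{Dir}(\alpha)$.

**Lemma 3**

(a) *Let $M\subseteq M'$. Then $\theta$ is $\alpha$-Dirichlet given $M$ if and only if $\theta$ is $\alpha$-Dirichlet given $M'$ and $\theta_{M'}$ is $\alpha_{M'}$-Dirichlet given $M$.*

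(b) *The table $\theta$ is $\alpha$-Dirichlet given $M$ if and only if, for every integer table $k$ with all entries at least one, $p_k(x)/(\alpha(x)+k(x))$ depends on $x$ only through $x_M$.*

(c) *If $\theta$ is $\alpha$-Dirichlet given $M$ and given $M'$, then it is $\alpha$-Dirichlet given $M\cap M'$.*

The proof is in Appendix A.1.

## 3 Two Independent Nodes

We first combine one last node with one other node, which may stand anywhere in another network. The general case will follow by repeating this step.

**Theorem 4** *Suppose that $GL(j,V-j)$ and $G(i,S)$ hold, where $j\in A$ and $(i,S)\ne(j,V-j)$. Then $\theta$ is $\alpha$-Dirichlet given $S-j$ for some $\alpha$.*

The case $(i,S)=(j,\emptyset)$ already gives Theorem 1 without a density.

### 3.1 The Functional Equation

Put $Y=V-j$ and write cells as $(y,z)\in D_Y\times D_j$. Let $q_y$ be row $y$ of $\theta_{j|Y}$, and set
$$\mu_y(a)=\frac{E[q_y\,q_y^a]}{E[q_y^a]}.$$
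By $GL(j,Y)$,
$$p_k(y,\cdot)=w_y(k_Y)\,\mu_y\big(k(y,\cdot)\big),\tag{1}$$
where $w_y(k_Y)=E_k\theta_Y(y)>0$ depends only on $k_Y$.

Let $B=S$ if $A=V$, and let $B=A$ otherwise. In both cases $j\in B$, and $T=B-j$ is a proper subset of $Y$. Take distinct $y,y'\in D_Y$ with $y_T=y'_T$, two values $z,z'$, and an integer table $l\ge0$. We compare the counts
$$k=l+e_{(y,z)}+e_{(y',z')},\qquad k'=l+e_{(y,z')}+e_{(y',z)}.$$
They have the same margins on $Y$ and on $B$. By (1), $p_k$ and $p_{k'}$ have the same margin on $Y$ and agree outside rows $y$ and $y'$.

We claim that $(p_k)_B=(p_{k'})_B$. If $A=V$, this is the last part of Lemma 2. If $A\ne V$, Lemma 2 gives $p_k(x_i|x_S)=p_{k'}(x_i|x_S)$, so it is enough to show that the margins on $S$ agree.

- If $i=j$, they agree because $S\subseteq Y$.
- If $i\ne j$, then $i\in T$, so $y_i=y'_i$. The margins on $A$ therefore agree at all cells with $x_i\neq y_i$. Dividing by the common positive number $p_k(x_i|x_S)$ shows that the margins on $S$ agree.

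This proves the claim. Reading it at the cells of $D_B$ with $x_T=y_T$, and writing $a=l(y,\cdot)$ and $a'=l(y',\cdot)$, we obtain
$$w_y(k_Y)\big[\mu_y(a+e_z)-\mu_y(a+e_{z'})\big]=w_{y'}(k_Y)\big[\mu_{y'}(a'+e_z)-\mu_{y'}(a'+e_{z'})\big].\tag{2}$$

### 3.2 The Solution

**Proof of Theorem 4:** Since $T\ne Y$, every $y$ has a partner $y'$ as above. Let $l$ vanish outside row $y$. Then $a'=0$ and $k_Y$ depends only on $|a|$. Comparing (2) with its case $a=0$ gives positive constants $c_0,c_1,\dots$ such that
$$\mu_y(a+e_z)-\mu_y(a+e_{z'})=c_{|a|}\big[\mu_y(e_z)-\mu_y(e_{z'})\big].$$
By Assumption 2, no two entries of $q_y$ are proportional. Lemma 11 in Appendix A.1 now shows that $q_y\sim\mathrm{Dir}(\alpha(y,\cdot))$ for some positive table $\alpha$.

The bracket on the left of (2) thus equals $(e_z-e_{z'})/(\alpha_Y(y)+k_Y(y))$, and similarly on the right. Consequently, when all entries of $k$ are at least one,
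$$\frac{p_k(y,z)}{\alpha(y,z)+k(y,z)}=\frac{w_y(k_Y)}{\alpha_Y(y)+k_Y(y)}$$
depends on the cell only through $y_T$. By Lemma 3(b), $\theta$ is $\alpha$-Dirichlet given $T$. If $A=V$ or $i=j$, then $T=S-j$ and we are done.

Otherwise $T=A-j$. By Lemma 3(a), $\theta_A$ is $\alpha_A$-Dirichlet given $A-j$. As a table on $D_A$, it satisfies $GL(j,A-j)$ and $G(i,A-i)$. The argument above used Assumption 2 only for the rows $q_y$, and the corresponding rows of $\theta_{j|A-j}$ are Dirichlet. So the case "$A=V$" applies to $\theta_A$, and shows that it is Dirichlet given $S-j$. Its parameter is $\alpha_A$, since the law of $\theta_{j|A-j}$ determines it.

By Lemma 3(a), $\theta_{A-j}$ is $\alpha_{A-j}$-Dirichlet given $S-j$. We also know that $\theta$ is $\alpha$-Dirichlet given $A-j$. One more application of Lemma 3(a) completes the proof. ■

## 4 Multiple Independent Nodes: The Admissible Priors

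Let $\mathcal A$ be any set of assumptions of the forms $G(i,S)$ and $GL(i,S)$. The nodes may belong to different networks.

**Definition** The *graph* $\Gamma(\mathcal A)$ has vertex set $V$. Each assumption about a node $(i,S)$ contributes the arcs that touch this node in its own network, namely $u\to i$ for $u\in S$ and $i\to v$ for $v\notin A$.

The next theorem says that the Dirichlet form spreads along these arcs.

**Theorem 5** *Suppose that $\mathcal A$ contains $GL(j,V-j)$. Let $J$ be the set of vertices reachable from $j$ in $\Gamma(\mathcal A)$, including $j$. Suppose that $J\ne\{j\}$, and put $M=V\setminus J$. A prior satisfies $\mathcal A$ if and only if*

- *$\theta$ is $\alpha$-Dirichlet given $M$ for some $\alpha$, and*
- *$\theta_M$, as a table on $D_M$, satisfies those assumptions in $\mathcal A$ for which $A\subseteq M$.*

**Proof:** If a node $(i,S)$ contributes an arc $u\to v$, then
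$$u\in A,\qquad v\notin S,\qquad (i,S)\ne(u,V-u).\tag{3}$$

Let the prior satisfy $\mathcal A$. Some arc leaves $j$, so by (3) and Theorem 4, $\theta$ is $\alpha$-Dirichlet given a set that omits $j$. By Lemma 3(c), there is a smallest set $M_0$ given which $\theta$ is $\alpha$-Dirichlet, and $j\notin M_0$.

Let $u\notin M_0$, and let $(i,S)$ contribute an arc $u\to v$. By Lemma 3(a), $\theta$ is $\alpha$-Dirichlet given $V-u$, so $GL(u,V-u)$ holds. By (3) and Theorem 4, $\theta$ is $\alpha'$-Dirichlet given $S-u$ for some $\alpha'$. Both $\alpha$ and $\alpha'$ are the parameters of the rows of $\theta_{u|V-u}$, so they are equal. Hence $M_0\subseteq S-u$, and therefore $v\notin M_0$.

It follows that $M_0\subseteq M$, and Lemma 3(a) gives the first condition. The second holds because $\theta_{M\setminus A|A}$ is a function of $\theta_{V\setminus A|A}$.

Conversely, assume both conditions and take an assumption in $\mathcal A$ about $(i,S)$. If $A\subseteq M$, it holds for $\theta_M$. It then holds for $\theta$, because $\theta_{V\setminus M|M}$ is independent of $\theta_M$. If $A$ meets $J$, then $V\setminus S\subseteq J$, that is, $M\subseteq S$. Lemma 3(a) shows that $\theta$ is Dirichlet given $A$ and that $\theta_A$ is Dirichlet given $S$. These two facts give $GL(i,S)$. ■

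### 4.1 Priors that Are Not Dirichlet

We need two examples. The first is a cross-ratio perturbation of the kind found in [6], [11] and [3]. The second is of the type studied in [9].

Both rely on a simple observation. If a Dirichlet density stays between positive constants near a relative interior point of each facet of the simplex, then all its exponents vanish, so it is constant.

**Lemma 6** *In each of the following cases there is a non-Dirichlet prior with a positive, infinitely differentiable density.*

(a) *The prior satisfies $G(i,S)$ for all nodes, and $GL(i,S)$ for all nodes that are not last.*

(b) *For a given $M$ with $\emptyset\ne M\ne V$, the prior satisfies $GL(i,S)$ whenever $A\subseteq M$ or $M\subseteq S$.*

**Proof:** The uniform prior satisfies every $GL(i,S)$. Reweighting by a product of functions of independent blocks preserves their independence.

(a) Take the density proportional to $2+\sin\lambda(\theta)$, where
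$$\lambda(\theta)=\sum_{x\in\{1,2\}^n}(-1)^{x_1+\dots+x_n}\ln\theta(x).$$
For any $B\ne V$, the terms $\ln\theta_B(x_B)$ cancel in this sum, so $\lambda$ is a function of $\theta_{V\setminus B|B}$. Taking $B=A$ gives $GL(i,S)$ when $A\ne V$. Taking $B=S$ gives $G(i,S)$ when $A=V$.

(b) Fix $y\in D_M$ and take the density proportional to $\theta_M(y)$. If $M\subseteq S$, it is a function of $\theta_S$. If $A\subseteq M$, it is one entry of $\theta_{i|S}$ times a function of $(\theta_S,\theta_{V\setminus A|A})$. In both cases $GL(i,S)$ holds.

Neither density is constant. Both stay between positive constants near relative interior points of facets; in (b), this is because $\theta_M(y)$ is a sum of at least two cells. So neither is Dirichlet. ■

## 5 Dirichlet Priors: All Minimal Sets of Assumptions

We now state the main result.

**Theorem 7** *A set $\mathcal A$ of assumptions of the forms $G(i,S)$ and $GL(i,S)$ dictates a Dirichlet prior if and only if*

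1. *$\mathcal A$ contains $GL(j,V-j)$ for some $j$, and*
2. *$\Gamma(\mathcal A)$ is strongly connected.*

*If either condition fails, $\mathcal A$ is satisfied by a non-Dirichlet prior with a positive, infinitely differentiable density.*

**Proof:** If both conditions hold, Theorem 5 applies with $M=\emptyset$. If the first fails, use Lemma 6(a).

If the second fails, there is a set $M$ with $\emptyset\ne M\ne V$ that no arc enters from outside. Consider a node $(i,S)$ appearing in $\mathcal A$. If $i\in M$, all its parents lie in $M$, so $A\subseteq M$. If $i\notin M$, none of its children lies in $M$, so $M\subseteq S$. Now use Lemma 6(b). ■

The criterion is therefore exact both for general priors and for the smooth densities of [11]. It does not involve the numbers $d_i$.

Call $\mathcal A$ *minimal* if it dictates a Dirichlet prior, but ceases to do so when any assumption is deleted or weakened from $GL$ to $G$.

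**Corollary 8** *The minimal sets are exactly those that consist of one assumption $GL(j,V-j)$ and some assumptions of type $G$, such that the graph is strongly connected and deleting any assumption of type $G$ destroys this property. Their possible sizes are $2,3,\dots,n$. The minimal sets of size two are*
$$\{GL(j,V-j),\ G(j,\emptyset)\}\qquad\text{and}\qquad\{GL(j,V-j),\ G(i,\{j\})\},\quad i\ne j.$$

**Proof:** The first statement follows directly from Theorem 7. A single assumption gives an acyclic graph, so at least two are needed.

The assumption $GL(j,V-j)$ supplies arcs from all other vertices to $j$. Strong connectivity then means that every vertex is reachable from $j$. Starting from this assumption, we can add members of $\mathcal A$ one at a time so that each enlarges the reachable set. At most $n-1$ additions are needed. One addition $(i,S)$ suffices exactly when $j\in A$ and $S\subseteq\{j\}$, which gives the two displayed types.

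Finally, for $2\le r\le n$, take
$$GL(1,V-1),\qquad G(i,V-i)\ \ (2\le i<r),\qquad G(r,\{1,\dots,r-1\}).$$
The graph is strongly connected. Deleting the assumption about $X_i$ removes all arcs into $i$. So this set of size $r$ is minimal. ■

For example, global independence of every variable as a last node, together with local independence of one of them, dictates a Dirichlet prior. This set contains no assumption about a first node. For assumptions about whole networks, the criterion takes the following form.

**Corollary 9** *Assume global independence at all nodes of a family of complete networks, and local independence at some of these nodes. This dictates a Dirichlet prior if and only if one of the locally independent nodes is last, and no set other than $\emptyset$ and $V$ is an initial segment of every ordering in the family.*

**Proof:** The graph is the union of the networks. No arc of a complete network enters $M$ from outside exactly when $M$ is an initial segment of its ordering. ■

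### 5.1 Local Independence without Global Independence

Rusakov and Geiger [11, Section 6] asked whether $GL(j,V-j)$ can be weakened to $L(j,V-j)$. A scaled Dirichlet law [5] is a simple obstruction (see Appendix A.3). The next theorem determines exactly when further first nodes make up for the lost assumption.

We say that a prior has *support of positive volume* if its closed support has positive Lebesgue measure in the simplex. This includes every prior with a density and every prior with full support.

**Theorem 10** *Let $n\ge3$ and $R\subseteq V$. Consider the assumptions $L(n,V-n)$ and $G(i,\emptyset)$ for $i\in R$. If*
$$n\in R,\qquad |R|\ge2,\qquad d_1d_2\cdots d_{n-1}-1\le\sum_{i\in R}(d_i-1),\tag{4}$$
*then every prior with support of positive volume that satisfies them is Dirichlet. If (4) fails, they are satisfied by a non-Dirichlet prior with a positive, infinitely differentiable density.*

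The proof is in Appendices A.2 and A.3. For $n=3$ and $R=V$, condition (4) reads
$$(d_1-1)(d_2-1)<d_3.$$
The same four assumptions thus force a Dirichlet density for three binary variables, but not when $X_1$ is ternary and the other two are binary. Hence no criterion based only on the network structures can extend Theorem 7 to assumptions of type $L$.

## 6 Discussion

When local independence is assumed only at globally independent nodes, there are exactly two obstacles to a Dirichlet prior. Either the highest-order interaction is left free, or a proper group of variables can keep a prior of its own. One locally independent last node removes the first obstacle, and strong connectivity removes the second. Local independence at any other node plays no role.

Local independence on its own behaves differently, because it constrains only a marginal of the prior. Theorem 10 settles one family of such assumption sets. We have not classified all of them, and any classification must involve the numbers of values. A second open problem is to find a node-by-node criterion for the hyper Dirichlet law on an incomplete decomposable graph, where [9] gives sufficient conditions in terms of whole networks.

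## A Proofs and Derivations

### A.1 Useful Lemmas

**Proof of Lemma 3:** (a) We use the standard aggregation property. Given a partition of its coordinates, a vector is $\mathrm{Dir}(\alpha)$ if and only if its vector of block sums and its normalized blocks are mutually independent and Dirichlet, with the summed and the restricted parameters respectively. Apply this to each row of $\theta_{V\setminus M|M}$.

(b) Necessity follows from the formula for the Dirichlet posterior mean. For sufficiency, put
$$c(k)=\frac{E\theta^k}{\prod_x\Gamma(\alpha(x)+k(x))},\qquad\text{so that}\qquad \frac{c(k+e_x)}{c(k)}=\frac{p_k(x)}{\alpha(x)+k(x)}.$$
Let $\mathbf 1$ be the table of ones. By hypothesis, $c(k+e_x)=c(k+e_{x'})$ whenever $k\ge\mathbf 1$ and $x_M=x'_M$. Moving one unit at a time shows that $c(\mathbf 1+l)$ depends only on $l_M$ for integer $l\ge0$. Therefore
$$E_{\mathbf 1}\theta^l=C(l_M)\prod_{y\in D_M}m_y(l(y,\cdot))$$
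for some function $C$, where $m_y$ denotes the moments of $\mathrm{Dir}(\alpha(y,\cdot)+\mathbf 1)$. Expanding $\theta_M^s$ by the multinomial theorem gives $C(s)=E_{\mathbf 1}\theta_M^s$.

Since moments determine the law, $\theta$ is $(\alpha+\mathbf 1)$-Dirichlet given $M$ under $P_{\mathbf 1}$. Dividing this measure by $\theta^{\mathbf 1}$, which factorizes over $\theta_M$ and the rows, gives the claim for $P$.

(c) A function on $D$ that depends only on $x_M$, and also only on $x_{M'}$, depends only on $x_{M\cap M'}$. Apply (b). ■

The next lemma is in the tradition of characterizations by linear posterior means, due to Johnson and Zabell [13] and to Diaconis and Ylvisaker [4]. Here the coefficient is a matrix, and the main step is to show that it acts as a scalar. For a finite set $Z$, let $H_Z\subset\mathbb R^Z$ be the space of vectors with sum zero.

**Lemma 11** *Let $q$ be a random point of the open simplex on a finite set $Z$ with at least two elements. Suppose that no ratio $q_z/q_{z'}$ with $z\ne z'$ is almost surely constant. Put $\mu(a)=E[q\,q^a]/E[q^a]$. If there are positive numbers $c_0,c_1,\dots$ such that*
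$$\mu(a+e_z)-\mu(a+e_{z'})=c_{|a|}\big[\mu(e_z)-\mu(e_{z'})\big]\tag{5}$$
*for all integer $a\ge0$ and all $z,z'$, then $q$ is Dirichlet.*

**Proof:** We may take $c_0=1$. Let $m=\mu(0)$, and let $K$ be the matrix with columns $\mu(e_z)$. Its entries are positive and its columns sum to one. The definition of $\mu$ gives
$$\sum_z\mu_z(a)\,\mu(a+e_z)=\mu(a),\tag{6}$$
and in particular $Km=m$. Averaging (5) over $z'$ with weights $\mu_{z'}(a)$ yields
$$\mu(a+e_z)=\mu(a)+c_{|a|}K\big(e_z-\mu(a)\big).\tag{7}$$
Column $z$ of the covariance matrix of $q$, under its law reweighted by $q^a$, is $\mu_z(a)[\mu(a+e_z)-\mu(a)]$. Hence
$$\mathrm{Cov}_a(q)=c_{|a|}K\,\Sigma(\mu(a)),\qquad \Sigma(u)=\mathrm{diag}(u)-uu^{\mathsf T}.\tag{8}$$
In particular, $K\Sigma(\mu(a))$ is symmetric.

By (5), there is a vector $u_0$ with $\mu(a)=u_0+c_1Ka$ for all integer $a\ge0$ with $|a|=2$. These points $a$ are the vertices and edge midpoints of a simplex. A polynomial of degree at most two that vanishes at all of them vanishes on the whole hyperplane $|a|=2$. Thus $K\Sigma(u)$ is symmetric for all $u$ in the affine space
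$$\mathcal U=\{u_0+c_1Ka:\ a\in\mathbb R^Z,\ |a|=2\}.$$
Applying (6) twice shows that $m\in\mathcal U$, so $\mathcal U=m+KH_Z$. Almost surely, $q-m$ lies in the range of $\mathrm{Cov}_0(q)=K\Sigma(m)$. Hence $q\in\mathcal U$ almost surely.

For $w\in KH_Z$, the coefficient of $t^2$ in $K\Sigma(m+tw)$ is $-Kww^{\mathsf T}$. Its symmetry makes $Kw$ a multiple of $w$. Since this holds throughout the subspace $KH_Z$, the matrix $K$ acts there as a single scalar $\kappa$. For $u\in\mathcal U$ we get $Ku=\kappa u+(1-\kappa)m$, and so
$$K\Sigma(u)=Q\,\mathrm{diag}(u)-\kappa uu^{\mathsf T},\qquad Q=K-(1-\kappa)m\mathbf 1^{\mathsf T}.$$
Taking $u=q$ gives $Q_{zz'}q_{z'}=Q_{z'z}q_z$ almost surely. The entries of $q$ are positive and no two are proportional, so $Q$ is diagonal. Its columns sum to $\kappa$. Therefore
$$K=\kappa I+(1-\kappa)m\mathbf 1^{\mathsf T}.$$
Positivity of $K$ gives $\kappa<1$. Since $\mathrm{Cov}_0(q)=\kappa\Sigma(m)$ is nonzero, $\kappa>0$.

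With $N=|a|$ and $\kappa_N=c_N\kappa$, equation (7) becomes
$$\mu(a+e_z)=(1-\kappa_N)\mu(a)+\kappa_Ne_z.$$
Computing $\mu(a+e_z+e_{z'})$ in both orders, for $z\neq z'$, gives $(1-\kappa_{N+1})\kappa_N=\kappa_{N+1}$. Thus $\kappa_N=1/(\sigma+N+1)$, where $\sigma=1/\kappa-1>0$. By induction, $\mu(a)=(\sigma m+a)/(\sigma+|a|)$. So $q$ has the moments of $\mathrm{Dir}(\sigma m)$. ■

The following lemma is used only for Theorem 10. For smooth positive densities on two nodes, it is part of the solution in [11, Appendix A.2].

**Lemma 12** *Let the prior have support of positive volume and satisfy $G(i,\emptyset)$ and $G(j,\emptyset)$, where $i\ne j$. Then $\theta_i$ and $\theta_j$ are Dirichlet, and their parameters have the same sum.*

**Proof:** The hypotheses pass to the margin on $\{i,j\}$, so we may assume that $\theta$ is a matrix. We use real tables $k\ge0$, with row sums $a$ and column sums $b$. By Lemma 2, the margins of $p_k$ are functions $\mu(a)$ and $\nu(b)$. Let $U(a)$ have columns $\mu(a+e_x)$ for $x\in D_i$, and let $W(b)$ have columns $\nu(b+e_y)$ for $y\in D_j$. Their columns sum to one, so they preserve $H_{D_i}$ and $H_{D_j}$ respectively.

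Expanding either factor of $E_k[\theta_i(x)\theta_j(y)]$ as a sum of cells gives $U(a)p_k=p_kW(b)^{\mathsf T}$. If $k$ and $k'$ have the same margins, then $\Delta=p_k-p_{k'}$ lies in the space $\mathcal H$ of matrices with zero margins, and
$$U(a)\Delta=\Delta W(b)^{\mathsf T}.\tag{9}$$

By Fubini's theorem, the support contains positive tables $\tau_0,\dots,\tau_s$ with equal margins such that the differences $\tau_l-\tau_0$, $1\le l\le s$, form a basis of $\mathcal H$. The continuous function $\theta\mapsto\theta^{\tau_l}$ has its unique maximum on the closed simplex at $\tau_l$, and every neighborhood of $\tau_l$ has positive probability. Hence $p_{N\tau_l}\to\tau_l$ as $N\to\infty$.

Fix a large $N$. For all sufficiently small tables $h$, the differences $p_{N\tau_l+h}-p_{N\tau_0+h}$ form a basis of $\mathcal H$. So (9) holds for every $\Delta\in\mathcal H$ when $(a,b)$ lies in a nonempty open subset of the convex set $\{a>0,\ b>0,\ |a|=|b|\}$. Both $U$ and $W$ are real analytic on this set and continuous on its closure. Therefore (9) holds on the whole closure.

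Take $\Delta=uv^{\mathsf T}$ with $u\in H_{D_i}$ and $v\in H_{D_j}$. We find that $U(a)$ and $W(b)$ act on these spaces as the same scalar. This scalar depends only on $a$ and also only on $b$, so it depends only on their common sum. Call it $\kappa_{|a|}$. Thus
$$\mu(a+e_x)-\mu(a+e_{x'})=\kappa_{|a|}(e_x-e_{x'}),$$
and likewise for $\nu$. As in (8), $\mathrm{Cov}_a(\theta_i)=\kappa_{|a|}\Sigma(\mu(a))$, so $\kappa_{|a|}>0$. Lemma 11 applies to both margins, and both parameter sums equal $1/\kappa_0-1$. ■

### A.2 The Proof of Theorem 10: Sufficiency

Assume (4). Put $Y=V-n$, $R'=R-n$ and $H=H_{D_n}$. Let $q=(q_y)_{y\in D_Y}$ be the rows of $\theta_{n|Y}$.

By Lemma 12, $\theta_i\sim\mathrm{Dir}(\alpha^i)$ for $i\in R$, with a common sum $|\alpha^i|=\sigma$. For $i\in R'$, the table $q$ is a function of $\theta_{V-i|i}$, so it is independent of $\theta_i$. Hence
$$\rho(q)=\sigma E[\theta_Y\,|\,q]\quad\text{has margin }\alpha^i\text{ on }D_i\text{ for each }i\in R'.\tag{10}$$

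**Step 1: the rows have smooth densities.** Identify the open simplex on $D_n$ with $H$ by $p(z)\propto e^{\zeta(z)}$, and let $\zeta_y$ correspond to $q_y$. In these coordinates, $\mathrm{Dir}(\alpha)$ has Lebesgue density proportional to $p^\alpha$.

For $t\in H$, multiply each $\theta(y,z)$ by $e^{t(z)}$ and renormalize. This map fixes $\theta_{Y|n}$, and it translates the coordinates of $\theta_n$ and of every $q_y$ by $t$. By $G(n,\emptyset)$, the image of $P$ has density
$$J_t(\theta_n)=e^{-\langle\alpha^n,t\rangle}\Big(\sum_ze^{-t(z)}\theta_n(z)\Big)^{-\sigma}$$
with respect to $P$. There is a constant $C$ with $e^{-C\|t\|}\le J_t\le e^{C\|t\|}$.

So the translate by $t$ of the law of $\zeta_y$ lies between $e^{-C\|t\|}$ and $e^{C\|t\|}$ times that law. The Gaussian smoothings of the law therefore have densities with $C$-Lipschitz logarithms. As the variance tends to zero, these logarithms are locally bounded: above because the mass is one, and below by tightness. By the Arzelà–Ascoli theorem, $\zeta_y$ has a density $e^{F_y}$ with $F_y$ Lipschitz.

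Let $\pi_q$ be the conditional law of $\theta_Y$ given $q$. We compute the density of the translated law of $q$, relative to its original law, in two ways. Using $L(n,Y)$ on the left and $\theta_n=\sum_y\theta_Y(y)q_y$ on the right, we get
$$\sum_y\big[F_y(\zeta_y-t)-F_y(\zeta_y)\big]=\ln\int J_t\Big(\sum_yw_yq_y\Big)\,\pi_q(dw).\tag{11}$$
By continuity in $t$, almost every $q$ satisfies (11) for all $t$, together with (10). Such $q$ are dense. At any other $q$, redefine $\pi_q$ as a weak limit, on the closed simplex, along a sequence of good points tending to $q$. With $\rho(q)=\sigma\int w\,\pi_q(dw)$, both (10) and (11) now hold everywhere.

Each $t$-derivative of the right side of (11) is bounded, uniformly in $q$, for $t$ in a compact set. Fix $y$ and $\zeta_y$, and integrate (11) over the other $\zeta_{y'}$ against smooth, compactly supported densities. Every term except $F_y(\zeta_y-t)$ is then smooth in $t$. Hence $F_y$ is smooth.

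Let $v_y(p)\in H$ be the gradient of $F_y$ at the point corresponding to $p$. Differentiating (11) at $t=0$ gives, for every $q$,
$$\sum_yv_y(q_y)=\alpha^n-\sum_y\rho_y(q)\,q_y.\tag{12}$$

**Step 2: the rows are Dirichlet.** We first show that
$$v_y(p)=\beta(y,\cdot)-b_y\,p\tag{13}$$
for a vector $\beta(y,\cdot)$ and a number $b_y$.

Suppose that $d_n\ge3$. Apply (12) with all rows equal to $p$, and again with row $y$ changed to $p'$. Since $|\rho|=\sigma$, subtraction shows that $v_y(p')-v_y(p)$ is a multiple of $p'-p$. For three non-collinear points, the three multipliers are equal. The simplex has dimension at least two, so any two segments are linked by a chain of such triangles. The multiplier is therefore constant, which gives (13).

Suppose that $d_n=2$. We have
$$d_1\cdots d_{n-1}-1=\sum_{\emptyset\ne B\subseteq Y}\ \prod_{i\in B}(d_i-1).$$
By (4), the terms other than the singletons in $R'$ sum to at most one. The term $B=\{1,2\}$ is among them. This forces $n=3$, $R=V$ and $d_1=d_2=2$.

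In this case take $q_{(a,b)}=p+(s_a+t_b)h$, with $0\ne h\in H$ and small real $s_a,t_b$. By (10), the right side of (12) is affine in $(s,t)$. Differentiating in $s_a$ and in $t_b$ shows that the second derivative of $v_{(a,b)}$ vanishes. Since $H$ is one-dimensional, (13) follows.

As $v_y(p)\in H$, we have $b_y=\beta_Y(y)$. Thus $v_y$ is the gradient, in the coordinates $\zeta$, of $\sum_z\beta(y,z)\ln p(z)$. Integrability of $e^{F_y}$ forces $\beta>0$, and $q_y\sim\mathrm{Dir}(\beta(y,\cdot))$.

**Step 3: the conditional mean of $\theta_Y$ is constant.** Put $\delta(q)=\rho(q)-\beta_Y$. By (12) and (13),
$$\sum_y\delta_y(q)\,q_y=\alpha^n-\beta_n.\tag{14}$$
Fix $i\in R'$, $c\in D_i$ and $0\ne h\in H$. Take $q_y=p+\varepsilon h$ if $y_i=c$, and $q_y=p$ otherwise. By (10), the left side of (14) is
$$(\sigma-|\beta|)\,p+\varepsilon\,\big(\alpha^i(c)-\beta_i(c)\big)h.$$
It cannot depend on $\varepsilon$, so $\beta_i=\alpha^i$. Since $R'\neq\emptyset$, it follows that $|\beta|=\sigma$, and then that $\beta_n=\alpha^n$.

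Thus $\sum_y\delta_y(q)q_y=0$, and $\delta(q)$ lies in the space $\mathcal N$ of tables on $D_Y$ whose margin on each $D_i$, $i\in R'$, is zero. By (4),
$$\dim\mathcal N=d_1\cdots d_{n-1}-1-\sum_{i\in R'}(d_i-1)\le\dim H.$$
Choose a linear map $\Phi:\mathbb R^{D_Y}\to H$ that is injective on $\mathcal N$. At the point $q_y=p+\varepsilon\Phi e_y$, with $\varepsilon>0$ small, the map $\delta\mapsto\sum_y\delta_yq_y$ equals $\varepsilon\Phi$ on $\mathcal N$, so it is injective there. One of its maximal minors is therefore a nonzero polynomial in $q$, and the map is injective on $\mathcal N$ for almost every $q$. We conclude that
$$E[\theta_Y\,|\,q]=\beta_Y/|\beta|\quad\text{almost surely},\qquad\text{and hence}\qquad E\theta=\beta/|\beta|.\tag{15}$$

**Step 4: induction on the data.** Let $x=(y,z)$. The posterior $P_{e_x}$ has support of positive volume, and by Lemma 2 it satisfies $G(i,\emptyset)$ for $i\in R$. It reweights the law of $q$ by $q_y(z)E[\theta_Y(y)|q]$, which by (15) is proportional to $q_y(z)$. So under $P_{e_x}$ the rows are again independent and Dirichlet, with parameter $\beta+e_x$.

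Steps 1–3 therefore apply to $P_{e_x}$. By induction, $p_k=(\beta+k)/(|\beta|+|k|)$ for every integer $k\ge0$. Hence $P=\mathrm{Dir}(\beta)$. ■

### A.3 The Proof of Theorem 10: Necessity

We keep the notation $Y$ and $q$. If (4) fails, one of three cases occurs.

**Case 1: $n\notin R$.** Use Lemma 6(b) with $M=Y$.

**Case 2: $R=\{n\}$.** Let $\gamma(y,z)$ be independent standard exponential variables. Let $c$ be a positive, non-constant function on $D_n$, and put $\theta(y,z)\propto c(z)\gamma(y,z)$. This is a scaled Dirichlet law [5].

Row $q_y$ depends only on $\gamma(y,\cdot)$, so $L(n,Y)$ holds. The sums $\sum_y\gamma(y,z)$ determine $\theta_n$ and are independent of the normalized vectors $\gamma(\cdot,z)$, so $G(n,\emptyset)$ holds. The density is proportional to
$$\Big(\sum_z\theta_n(z)/c(z)\Big)^{-d_1\cdots d_n}.$$
It is non-constant and lies between positive constants, so it is not Dirichlet.

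**Case 3: $n\in R$ and the inequality on the $d_i$ fails.** Let $\Lambda$ be the space of real tables on $D$ whose margin on each $D_i$, $i\in R$, is zero. It has a basis of integer tables, and
$$\dim\Lambda=d_1\cdots d_n-1-\sum_{i\in R}(d_i-1)>d_1\cdots d_{n-1}(d_n-1).$$
The right side is the number of free coordinates of $q$. The rational functions $q^m$, with $m$ running over the basis, are therefore algebraically dependent. So there is an identity
$$\sum_mc_m\,q^m=0\quad\text{for all }q,\tag{16}$$
where $m$ runs over a nonempty finite set of integer tables in $\Lambda$ and the $c_m$ are nonzero real numbers.

We turn this identity into a bounded perturbation of the uniform prior. Under the uniform prior, $\theta_Y\sim\mathrm{Dir}(d_n,\dots,d_n)$ is independent of $q$. Write $\mathrm i=\sqrt{-1}$. Every $\xi\in\Lambda$ has sum zero, so
$$E[\theta^{\mathrm i\xi}\,|\,q]=\varphi(\xi)\,q^{\mathrm i\xi},\qquad\varphi(\xi)=\prod_y\frac{\Gamma(d_n+\mathrm i\xi_Y(y))}{\Gamma(d_n)}.$$
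The function $\varphi$ has no zeros. By Stirling's formula, $1/\varphi(\xi)$ grows at most exponentially in $\|\xi\|$. Define
$$h(\theta)=\int_\Lambda\frac{\theta^{\mathrm i\xi}}{\varphi(\xi)}\sum_mc_m\,e^{\|m\|^2-2\mathrm i\langle m,\xi\rangle-\|\xi\|^2}\,d\xi.$$

This is the Fourier transform of a nonzero, rapidly decreasing function on $\Lambda$, evaluated at the orthogonal projection of $\ln\theta$ on $\Lambda$. That projection takes every value in $\Lambda$. So $h$ is bounded, smooth and not identically zero. It is real, because replacing $\xi$ by $-\xi$ conjugates the integrand.

Let $\ell$ be the orthogonal projection of the table $\ln q$ on $\Lambda$. Fubini's theorem and the Gaussian integral give, for a constant $C$,
$$E[h\,|\,q]=C\sum_mc_m\,e^{\|m\|^2-\|\ell-2m\|^2/4}=Ce^{-\|\ell\|^2/4}\sum_mc_m\,q^m=0,$$
where the last equality is (16).

For small $\varepsilon>0$, the function $1+\varepsilon h$ is therefore a smooth positive density with respect to the uniform prior. It leaves the law of $q$ unchanged, so $L(n,Y)$ holds. For $i\in R$ and $\xi\in\Lambda$ we have $\theta^{\mathrm i\xi}=\theta_{V-i|i}^{\mathrm i\xi}$. Hence $h$ is a function of $\theta_{V-i|i}$, and $G(i,\emptyset)$ holds. Finally, the density is non-constant and lies between positive constants, so it is not Dirichlet. ■

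## References

[1] K. Bobecka and J. Wesołowski. The Dirichlet distribution and process through neutralities. *Journal of Theoretical Probability*, 20, 2007.

[2] K. Bobecka and J. Wesołowski. Moments method approach to characterizations of Dirichlet tables through neutralities. *Publicationes Mathematicae Debrecen*, 74, 2009.

[3] S. Byrne and A. P. Dawid. Retrospective–prospective symmetry in the likelihood and Bayesian analysis of case-control studies. *Biometrika*, 101, 2014. arXiv:1202.2683.

[4] P. Diaconis and D. Ylvisaker. Conjugate priors for exponential families. *Annals of Statistics*, 7:269–281, 1979.

[5] J. M. Dickey. Three multidimensional-integral identities with Bayesian applications. *Annals of Mathematical Statistics*, 39, 1968.

[6] D. Geiger and D. Heckerman. A characterization of the Dirichlet distribution through global and local parameter independence. *Annals of Statistics*, 25:1344–1369, 1997.

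[7] D. Heckerman, D. Geiger and D. M. Chickering. Learning Bayesian networks: the combination of knowledge and statistical data. *Machine Learning*, 20:197–243, 1995.

[8] A. Járai. Regularity property of the functional equation of the Dirichlet distribution. *Aequationes Mathematicae*, 56, 1998.

[9] H. Massam and J. Wesołowski. A new prior for discrete DAG models with a restricted set of directions. *Annals of Statistics*, 44, 2016. arXiv:1412.0972.

[10] R. V. Ramamoorthi and L. M. Sangalli. On a characterization of Dirichlet distribution. In *Bayesian Statistics and its Applications*, 2007.

[11] D. Rusakov and D. Geiger. On parameter priors for discrete DAG models. In *Proceedings of the Eighth International Workshop on Artificial Intelligence and Statistics*, PMLR R3:259–264, 2001. Numbered citations refer to the extended version with appendices.

[12] A. Sakowicz and J. Wesołowski. Dirichlet distribution through neutralities with respect to two partitions. *Journal of Multivariate Analysis*, 129, 2014.

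[13] S. L. Zabell. W. E. Johnson's "sufficientness" postulate. *Annals of Statistics*, 10, 1982.
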